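\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{mathpartir}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{$\mathcal{M}$}
\newcommand{\con}[1]{\mathsf{#1}}
\newcommand{\prp}{\con{prop}}
\newcommand{\nf}{\con{nf}}
\newcommand{\concl}{\con{concl}}
\newcommand{\hyps}{\con{hyps}}
\newcommand{\Imp}{\Longrightarrow}
\newcommand{\All}{{\textstyle\bigwedge}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{Isabelle's Metalogic: Completeness and\\ Faster Checking of Second-Order Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness and Faster Checking of Second-Order Proofs}
\institute{}
\maketitle

\begin{abstract}
Nipkow and Ro{\ss}kopf proved a checker for Isabelle's proof terms sound with respect to the metalogic. We give, on paper, a checker for the same proof terms that is sound and complete. It extends to libraries of polymorphic lemmas if no axiom uses one variable name at two types. On second-order proofs, where all terms are $\beta$-normal and no quantifier is instantiated by an abstraction of order three or more, it compares normal forms without building them. On these proofs it can be run in polynomial space, and in polynomial time if generalizations over function variables are nested to bounded depth. A randomized variant with one-sided error $2^{-k}$ takes time polynomial in the input size, $k$, and the \emph{logarithm} of the size of the normal forms. This last bound cannot be achieved at order three unless $\mathrm{PSPACE}=\mathrm{BPP}$.
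\end{abstract}

\section{Introduction}

A proof checker increases our trust only in the proofs on which it finishes. Nipkow and Ro{\ss}kopf \cite{NR} formalized Isabelle's metalogic \M\ and verified a checker for its proof terms. Their main theorem is
\[
\textsf{check-proof}\ \Theta\ P\ p\ \longrightarrow\ \Theta,\hyps(P)\Vdash p .
\]
This theorem concerns a single proof, and it says neither which propositions can be certified nor at what cost. The cost can be high, because the checker compares $\beta\eta$-normal forms. Even if we instantiate only variables that stand for individuals, formulas and functions of these, as in the rules of FOL and ZF, the normal forms can be doubly exponentially larger than the proof. We strengthen the theorem without changing the logic or the data type of proof terms.

Our first contribution is to turn the implication into an equivalence: a proposition is provable iff it has an accepted proof term. We also show that all lemmas of an accepted library follow from the \emph{original} axioms, although they may have been used at other types. This requires that no axiom uses one variable name at two types, and is false without that condition.

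Our second and main contribution is an exponential saving on \emph{second-order} proofs. These contain only $\beta$-normal terms and never instantiate a quantifier by an abstraction of order three or more. Constants and variables of all orders, polymorphism and type classes are allowed. Let $n$ be the input size and $L$ the size of the largest normal form to be compared. We check such proofs
\begin{itemize}
\item deterministically in space $n^{O(1)}$;
\item deterministically in time $n^{O(r+1)}$, where $r$ is the nesting depth of generalizations over variables of order two;
\item in time $(n+k+\log L)^{O(1)}$ with random bits, never rejecting a valid proof and accepting an invalid one with probability at most $2^{-k}$.
\end{itemize}
For arbitrary proofs the same bounds hold after adding to $n$ the time spent on normalizing at the places that violate the restriction (Theorem~\ref{thm:main}).

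Our third contribution shows that order two is the limit. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no sound checker that accepts all valid proofs with instantiations of order three meets the last bound.

Unlike the theorem of \cite{NR}, our results have not been machine-checked, and we report no experiments.

\subsection{Related Work}

Isabelle's proof terms are due to Berghofer and Nipkow \cite{BN}. The verified checker is presented in \cite{NR} and in the journal version \cite{RN}. We know of no completeness theorem or complexity bound for it. Abrahamsson \cite{Abrahamsson} and Carneiro \cite{Carneiro} check formats that record their conversion steps, whereas Isabelle's proof terms omit them.

Statman \cite{Statman} showed that simply typed conversion is not elementary; see Nguy\~{\^{e}}n \cite{Nguyen} for the precise complexity and Schubert \cite{Schubert} for low orders. Our lower bound uses the usual evaluation of quantified Boolean formulas by $\lambda$-terms from this line of work. We add an embedding that makes the proposition itself unprovable when the formula is false.

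Accattoli and Dal Lago \cite{AD} compare $\lambda$-terms with shared subterms in polynomial time, and Condoluci \emph{et al.} \cite{CAS} do so in linear time. Our deterministic time bound builds on this. In general, however, our normal forms have exponentially many \emph{distinct} subterms. Without binders they are the trees generated by straight-line tree grammars. Equality of such trees is in P if no parameter is copied and in PSPACE otherwise \cite{BLM,Lohrey}. We have to deal with both copying and binders.

The closest precursor of our randomized checker is due to Prunescu \cite{Prunescu}. He fingerprints a formula by a tuple of matrices, with a component for each free variable, in order to follow substitutions for propositional and individual variables. We use the same kind of representation and extend it to function variables modulo $\alpha\beta\eta$. Recording the positions of a bound variable at its binder is an idea that Maziarz \emph{et al.} \cite{Maziarz} use for hashing modulo $\alpha$. The identity test that gives the logarithm is due to Arvind \emph{et al.} \cite{AJMR}.

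\section{Preliminaries}

Types, terms, signatures and their wellformedness are as in \cite{NR}. We write bound variables with names and identify $\alpha$-equivalent terms. A variable is a pair of a name and a type. An \emph{atom} is a variable or a typed constant. A \emph{proposition} is a wellformed term of type $\prp$ without loose indices. Substitution $t[u/x]$ avoids capture and performs no reductions. Inputs to algorithms are finite, and their types, terms and proofs are written as trees.

A type variable of sort $S$ has every sort $S'\geq S$. A type $(T_1,\dots,T_m)\,\kappa$ has sort $S$ if for each class $c\in S$ there is a declaration $\kappa::(S_1,\dots,S_m)\,c$ such that each $T_i$ has sort $S_i$. In a wellformed signature, the set of sorts of a type is upward closed \cite[Sect.~4]{NR}. A type substitution $\rho$ is \emph{admissible} (\textsf{wf-inst} in \cite{NR}) if it maps each type variable that it changes to a wellformed type of that variable's sort. Wellformedness, typing and admissibility are decidable in polynomial time: type instances are found by matching, and the classes of a type are computed bottom-up.

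A \emph{base type} is a type that is not a function type; this includes type variables. Base types have order $1$, and the order of $T\to U$ is the maximum of $\mathrm{ord}(T)+1$ and $\mathrm{ord}(U)$. Types of order at most $2$ are \emph{low}, the others are \emph{high}. We use the same words for terms of these types. A low function takes only arguments of base type. If $U$ is high, so is $T\to U$.

A term is \emph{long} if it has the form $\lambda x_1\dots x_j.\ h\,t_1\dots t_m$, where $h$ is an atom, the $t_i$ are long and the body has base type. Every welltyped term $t$ is $\beta\eta$-equal to exactly one long term $\nf(t)$. If $t$ is $\beta$-normal, $\eta$-expansion computes $\nf(t)$ in polynomial time. A term $h\,t_1\dots t_m$ of any type with long $t_i$ is \emph{neutral}. The \emph{leaves} of a term are its occurrences of atoms, bound variables included.

\section{Logic}\label{sec:logic}

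Fix a wellformed theory $\Theta$. We write $\Gamma\vdash A$ for $\Theta,\Gamma\vdash A$. These are the rules of \M, where all displayed types and terms must be wellformed and welltyped:
\begin{mathpar}
\inferrule{A\text{ is an axiom}\\ \rho\text{ is admissible}}{\Gamma\vdash\rho A}
\and
\inferrule{A\in\Gamma}{\Gamma\vdash A}
\and
\inferrule{T\text{ has sort }\{c\}}{\Gamma\vdash\con{ofclass}(T,c)}
\and
\inferrule{\Gamma\vdash A\\ x\text{ not free in }\Gamma}{\Gamma\vdash\All x.\,A}
\and
\inferrule{\Gamma\vdash\All x.\,A}{\Gamma\vdash A[u/x]}
\and
\inferrule{\Gamma\vdash B}{\Gamma-\{A\}\vdash A\Imp B}
\and
\inferrule{\Gamma_1\vdash A\Imp B\\ \Gamma_2\vdash A}{\Gamma_1\cup\Gamma_2\vdash B}
\and
\Gamma\vdash(\lambda x.\,t)\,u\equiv t[u/x]\quad(\beta)
\and
\Gamma\vdash(\lambda x.\,t\,x)\equiv t\quad(\eta)
\end{mathpar}
In $(\eta)$, $x$ is not free in $t$. The proposition $\con{ofclass}(T,c)$ applies the constant of class $c$, which must be declared with its standard type, to the term representing $T$. The axioms include reflexivity, symmetry and transitivity of $\equiv$, and
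\begin{gather*}
A\equiv B\Imp A\Imp B,\qquad (A\Imp B)\Imp(B\Imp A)\Imp A\equiv B,\\
f\equiv g\Imp x\equiv y\Imp f\,x\equiv g\,y,\\
(\All x.\ f\,x\equiv g\,x)\Imp(\lambda x.\,f\,x)\equiv(\lambda x.\,g\,x).
\end{gather*}
Their type variables have the empty sort, so they are available at all wellformed types. The judgment $\Theta,\Gamma\Vdash A$ says that $\Theta$ is wellformed, $\Gamma$ consists of propositions and $\Gamma\vdash A$.

Weakening is a derived rule \cite{NR}. If $\vdash A$, the quantifier rules yield the universal closure $\forall A$ (with the variables in some fixed order), and then every simultaneous substitution instance of $A$. Conversion is also derivable, in both directions:

\begin{lemma}\label{lem:conv}
If $\Gamma\vdash A$ and $B$ is a proposition with $A=_{\beta\eta}B$, then $\Gamma\vdash B$.
\end{lemma}
\begin{proof}
It suffices to show $\vdash s\equiv t$ for wellformed $\beta\eta$-equal terms of the same type. By confluence and the equivalence axioms we may assume that $s$ reduces to $t$ in one step. We use induction on the position of the redex. At the root we apply $(\beta)$ or $(\eta)$, and below an application we apply congruence and reflexivity. If $s=\lambda x.\,s'$ and $t=\lambda x.\,t'$, then $\vdash s'\equiv t'$ and $(\beta)$ give $\vdash s\,x\equiv t\,x$. Generalization over $x$, congruence for abstractions and $(\eta)$ give $\vdash s\equiv t$. \qed
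\end{proof}

There is no rule for instantiating the type variables of a theorem. Call $\Theta$ \emph{tidy} if no axiom has two free variables with the same name and different types.

\begin{lemma}\label{lem:inst}
If $\Theta$ is tidy, $\vdash A$, and $\rho$ is admissible, then $\vdash\rho A$.
\end{lemma}
\begin{proof}
If $T$ has sort $S$, so has $\rho T$. This follows by induction on $T$, using upward closure at the variables that $\rho$ changes. Clearly $\rho$ also preserves wellformedness and typing. Hence admissible substitutions are closed under composition.

We may assume that $A$ is closed, since $\rho A$ follows from $\rho(\forall A)$ by quantifier elimination. Take a derivation of $\vdash A$. Its contexts are finite, so it contains finitely many variables $(x,T)$. Choose distinct names $\pi(x,T)$ for them. Let $t^\dagger$ result from $t$ by replacing each free $(x,T)$ by $(\pi(x,T),\rho T)$ and applying $\rho$ to all other types. We show $\Gamma^\dagger\vdash B^\dagger$ for every judgment $\Gamma\vdash B$ of the derivation, by induction.

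The map $\dagger$ is injective on variables. It therefore commutes with abstraction and substitution and preserves the freshness conditions. By the first paragraph it preserves the remaining side conditions. Only two rules need more. After introduction of $C\Imp B$ we weaken $\Gamma^\dagger-\{C^\dagger\}$ to $(\Gamma-\{C\})^\dagger$. For an axiom instance $\rho'C$, the axiom rule gives $\vdash\rho(\rho'C)$. By tidiness the distinct free variables $(x,T)$ of $C$ remain distinct in this term. We can thus substitute $(\pi(x,\rho'T),\rho\rho'T)$ for each $(x,\rho\rho'T)$. This gives $\vdash(\rho'C)^\dagger$, and we weaken.

Finally $A^\dagger=\rho A$ because $A$ is closed. \qed
\end{proof}

To show that a proposition is unprovable we use \emph{two-valued models}. Every base type denotes $\{0,1\}$ and function types denote full function spaces. The constants $\Imp$, $\All$ and $\equiv$ have their classical meaning, and class constants are always true. Other constants are interpreted arbitrarily, and separately at each type. The equality axioms hold in such a model. If all admissible instances of the other axioms hold under all valuations, then induction on $\Gamma\vdash A$ shows that every valuation satisfying $\Gamma$ satisfies $A$.

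\section{Proof Terms and Libraries}\label{sec:proofs}

The replay of a proof term is described informally in \cite{NR}. We fix a precise reading, which separates the computation of conclusions from their comparison. The partial function $\concl$ is defined by the following table.
\begin{center}
\setlength\tabcolsep{.5em}
\begin{tabular}{|l|l|l|}
\hline
Proof term & Conclusion is $\nf$ of & Condition\\\hline
$\con{PAxm}\ A\ \rho$ & $\forall(\rho A)$ & $A$ is an axiom, $\rho$ is admissible\\
$\con{Hyp}\ A$ & $A$ & \\
$\con{PBound}\ h$ & $A$ & $h$ is bound by $\con{AbsP}\ h\ A$\\
$\con{OfClass}\ T\ c$ & $\con{ofclass}(T,c)$ & as in the inference rule\\
$\con{Abst}\ x\ P$ & $\All x.\ \concl(P)$ & \\
$\con{AbsP}\ h\ A\ P$ & $A\Imp\concl(P)$ & \\
$\con{Appt}\ P\ u$ & $B[u/x]$ & $\concl(P)=\All x.\,B$\\
$\con{AppP}\ P\ Q$ & $B$ & $\concl(P)=(A\Imp B)$\\\hline
\end{tabular}
\end{center}
We also require that all types and terms are wellformed, that $A$ is a proposition, that $u$ has the type of $x$, and that $\concl$ is defined on all subproofs. The names bound by $\con{Abst}$ stand for De Bruijn indices. They are distinct and fresh, and must not occur in a $\con{Hyp}$. The set of all $A$ such that $\con{Hyp}\ A$ occurs in $P$ is $\hyps(P)$.

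The \emph{obligations} of a proof $P$ for a proposition $p$ are the pairs $(A,\concl(Q))$ from its $\con{AppP}$ nodes and the pair $(\concl(P),\nf(p))$. We call $P$ \emph{valid} for $p$ in $\Theta$ if $\Theta$ is wellformed, $\concl(P)$ is defined, and both sides of every obligation are equal. Part~1 of the next theorem is the soundness statement of \cite{NR} for this notion.

\begin{theorem}\label{thm:complete}
\begin{enumerate}
\item If $P$ is valid for $p$ in $\Theta$, then $\Theta,\hyps(P)\Vdash p$.
\item If $\Theta,\Gamma\Vdash p$, then some $P$ with $\hyps(P)\subseteq\Gamma$ is valid for $p$ in $\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, let $Q$ be a subproof and $\Delta$ the set of assumptions bound above it. We show $\hyps(Q)\cup\Delta\vdash\concl(Q)$ by induction on $Q$. For $\con{PAxm}$ we derive the closure in the empty context and weaken. Every other constructor is one inference rule, combined with weakening and Lemma~\ref{lem:conv}. For $\con{Abst}$, the variable occurs neither in $\hyps(Q)$ nor in $\Delta$. For $\con{AppP}$, the obligation makes the premises match. The last obligation and Lemma~\ref{lem:conv} give $p$.

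For part 2 we use induction on the derivation. An axiom instance becomes $\con{PAxm}$ (with $\rho$ restricted to the type variables of the axiom), applied to the free variables of the instance. Assumptions, class statements and the two eliminations become $\con{Hyp}$, $\con{OfClass}$, $\con{Appt}$ and $\con{AppP}$. Generalization over $x$ becomes $\con{Abst}$, which is legal because $x$ is not free in $\Gamma\supseteq\hyps(P)$. For the introduction of $A\Imp B$ we replace every $\con{Hyp}\ A$ by $\con{PBound}\ h$ and add $\con{AbsP}\ h\ A$. An instance $s\equiv t$ of $(\beta)$ or $(\eta)$ has the same long form as $s\equiv s$. It is proved by the reflexivity axiom at the type of $s$, applied to $s$. \qed
\end{proof}

A \emph{library} is a sequence $(P_1,p_1),\dots,(P_m,p_m)$ with $\hyps(P_i)=\emptyset$. It is \emph{valid} over $\Theta$ if each $P_i$ is valid for $p_i$ in $\Theta$ extended by the axioms $p_1,\dots,p_{i-1}$. This is the procedure that the unverified glue code of \cite{NR} follows.

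\begin{theorem}\label{thm:library}
If a library is valid over a tidy theory $\Theta$, then $\Theta,\emptyset\Vdash p_i$ for all $i$.
\end{theorem}
\begin{proof}
By induction on $i$. Theorem~\ref{thm:complete} gives a derivation of $p_i$ in the extended theory. Each use $\Gamma\vdash\rho p_j$ of an added axiom is derivable in $\Theta$ by the induction hypothesis, Lemma~\ref{lem:inst} and weakening. \qed
\end{proof}

Tidiness cannot be dropped. Add to the equality axioms the axiom $R\ (x,\alpha)\ (x,\alpha')$, where $R$ is a constant and $\alpha,\alpha'$ are distinct type variables of empty sort. Interpret $R$ at type $T\to U\to\prp$ as equality if $T=U$ and as the total relation otherwise. All type instances of the axiom hold. Its closure, followed by the instance $\All x\,y.\ R\,x\,y$ of the closure at $\alpha=\alpha'=\prp$, gives a valid library. But the second proposition is false in the model.

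\section{Telescopes}

The first phase of the checker computes the obligations in compressed form.

A step $\con{Appt}\ P\ u$ is \emph{hard} if $u$ is high and its $\beta\eta$-normal form is an abstraction. An input $(\Theta,P,p)$ is \emph{second-order} if it has no hard step, and $p$ and all terms in $P$, including the cited axioms, are $\beta$-normal. Instantiating a congruence axiom by a quantifier constant, for example, is not hard.

We fix some $\beta$-normalization procedure. It is called only on input terms and axiom instances that are not $\beta$-normal, and at hard steps. Let $H$ be the total time spent in it and $n$ the size of the input. Thus $H=0$ for second-order inputs.

A \emph{telescope} $E;t$ consists of a long proposition $t$ and a list $E$ of \emph{entries} of three kinds:
\begin{itemize}
\item a quantifier $\All x$;
\item a premise $A\Imp$, where $A$ is long;
\item a definition $x:=u$, where $u$ has the type of $x$, and is long if that type is low and neutral if it is high.
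\end{itemize}
The variables introduced by the entries are distinct, and each occurs only to the right of its entry. All other bound variables are named apart. The telescope \emph{represents} $\nf(|E;t|)$, where $|E;t|=t$ for empty $E$ and
\begin{gather*}
|\All x,E;t|=\All x.\,|E;t|,\qquad |A\Imp,E;t|=(A\Imp|E;t|),\\
|x:=u,E;t|=(\lambda x.\,|E;t|)\,u .
\end{gather*}

To perform an elimination we need the outermost connective, which may be hidden inside definitions. Head reduction could take exponentially many steps to find it. We avoid this by dealing with projections first.

\begin{lemma}\label{lem:expose}
Let $D;t$ be a telescope that has only definitions as entries. Suppose that its terms have size at most $N$ and that at most $N$ of its definitions have function type. In polynomial time we can decide whether the represented proposition has head $\All$ or $\Imp$. If so, we can compute a telescope for the same proposition that ends in a quantifier or premise entry. Its terms have size at most $N$, and its other new entries are at most $N^2$ definitions of base type.
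\end{lemma}
Here and below, the size of a term inside a telescope disregards the length of names.
\begin{proof}
A low definition $x:=\lambda y_1\dots y_m.\,y_i$ is a \emph{projection}. To \emph{prune} a long term of base type, replace it by $s_i$ as long as it has the form $x\,s_1\dots s_m$ for such an $x$. Each step passes to a proper subterm. Prune the bodies of the low definitions from left to right, and then prune $t$. Now no body, and not $t$, has a projection as its head. The head of a body is a parameter only if the definition is itself a projection.

While $t=x\,t_1\dots t_m$ for a low definition $x:=\lambda y_1\dots y_m.\,s$, with $m\geq0$, append definitions $y_i':=t_i$ for fresh $y_i'$ and replace $t$ by $s[\vec y\,'/\vec y]$. The new definitions have base type. Since $x$ is not a projection, the new head is neither a $y_i'$ nor a projection. If it is defined, its definition lies to the left of that of $x$. Hence each definition is used at most once, and at most $N^2$ entries are appended.

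Next, while the head of $t$ has a high definition $x:=h$ with an atom $h$, replace this head by $h$. The new head is again high, and we again move to the left. Suppose that we reach a high definition $x:=h\,u_1\dots u_j$ with $j>0$. The head of a high neutral term is high. So unfolding the head repeatedly turns $x$ into a high term $h'\,v_1\dots v_l$ with $l>0$ and $h'$ not defined, and $h'$ is the head of the represented proposition. It is not $\Imp$, which is low, and not $\All$, whose application to one argument has type $\prp$. We answer no.

Otherwise the head of $t$ is not defined and is the head of the represented proposition. If $t$ is $\All x.\,B$ or $A\Imp B$, append $\All x$ (with $x$ fresh) or $A\Imp$, and replace $t$ by $B$. In all other cases answer no. Every step preserves $|D;t|$ up to $\beta\eta$, and none enlarges a term. \qed
\end{proof}

Let $r$ be the largest number of $\con{Abst}$ nodes on one branch of $P$ whose variables have order exactly $2$. The free variables of axioms and earlier lemmas do not contribute to $r$. A \emph{chain} in a telescope is a sequence of definitions of order $2$ in which each right-hand side mentions the variable of the next definition.

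\begin{lemma}\label{lem:phase}
In deterministic time $(n+H)^{O(1)}$ we can check that $\Theta$ is wellformed, $p$ is a proposition and $\concl(P)$ is defined, and if so compute telescopes for both sides of all obligations. Their chains have at most $r+1$ members.
\end{lemma}
\begin{proof}
First check wellformedness, typing, scoping and the conditions at the leaves of $P$. Compute the long forms of all input terms and of the conclusions of the leaves. For a high argument of a step that is not hard, compute its neutral form instead. Then build a telescope for the conclusion of each subproof, bottom-up.

A leaf gets the empty list of entries. For $\con{Abst}$ and $\con{AbsP}$ we put $\All x$ or $\nf(A)\Imp$ in front. For $\con{Appt}\ Q\ u$ and $\con{AppP}\ Q\ Q'$ we take the telescope of $Q$ and apply Lemma~\ref{lem:expose} if it contains only definitions. Unless this fails, the telescope has the form $D,e,E;t$, where $e$ is the first entry that is not a definition. The entry $e$ determines the outermost connective of $\concl(Q)$.
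\begin{itemize}
\item For $\con{AppP}$, $e$ must be a premise $A\Imp$. We record $D;A$ and the telescope of $Q'$ as an obligation, and delete $e$.
\item For $\con{Appt}$, $e$ must be $\All x$ with $x$ of the type of $u$. We replace $e$ by $x:=u$. This represents the required instance because no variable introduced by the telescope occurs in $u$. If the step is hard, we then normalize the term $|D,x:=u,E;t|$ and continue with its long form and no entries.
\end{itemize}
If one of these requirements fails, $\concl(P)$ is undefined.

Choose $N=(n+H)^{O(1)}$ to bound the number of nodes of $P$ and the sizes of the long and neutral forms computed above. No term in any telescope is larger than $N$. Definitions of function type come only from $\con{Appt}$ nodes, so there are at most $N$. Each node adds $O(N^2)$ entries, and the telescope of $Q'$ is never merged into that of $Q$. Hence telescopes have $O(N^3)$ entries, and the time bound follows.

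A definition of order $2$ is created at some $\con{Appt}$ node. Its right-hand side is the argument of that node, possibly pruned. If it mentions a defined variable $x'$, then $x'$ is bound by an $\con{Abst}$ node that is an ancestor of this $\con{Appt}$ node. The definition of $x'$ is in turn created at an ancestor of the $\con{Abst}$ node. A chain with $l+1$ members therefore gives $l$ nodes counted by $r$ on one branch. \qed
\end{proof}

\section{Terms as Polynomials}

We encode terms by polynomials with natural coefficients in noncommuting letters. The letters are the atoms, two letters $\con{f}$ and $\con{a}$, and two letters $\con{l}_T$ and $\con{b}_T$ for each type $T$. The \emph{code} of a term is defined by
\begin{align*}
\code{h}&=h &&\text{for an atom }h,\\
\code{s\,t}&=\con{f}\,\code{s}+\con{a}\,\code{t},\\
\code{\lambda x.\,t}&=\con{l}_T\,\varphi+\con{b}_T\,\psi &&\text{if }x\text{ has type }T\text{ and }\code{t}=\varphi+\psi\,x,
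\end{align*}
where $x$ does not occur in $\varphi$. By induction, only free variables of a term occur in its code, and only as the last letter of a monomial. So $\varphi$ and $\psi$ are uniquely determined, and $\psi$ contains no variable. The polynomial $\psi$ lists the positions of $x$. For example,
\[
\code{\lambda x.\ c\,x\,x}=\con{l}_T\,\con{f}\,\con{f}\,c+\con{b}_T\,(\con{f}\,\con{a}+\con{a}).
\]

\begin{lemma}\label{lem:code}
\begin{enumerate}
\item All coefficients of $\code{t}$ are $0$ or $1$, and $\code{t}$ has as many monomials as $t$ has leaves.
\item $\code{s}=\code{t}$ iff $s=t$.
\item $\code{t[u/x]}=\code{t}[\code{u}/x]$, and likewise for simultaneous substitutions.
\end{enumerate}
\end{lemma}
\begin{proof}
All parts are proved by induction on $t$. Part 1 holds because the two summands in each clause begin with different letters.

For part 2, a code is nonzero, and the first letter of any of its monomials tells whether the term is an atom, an application or an abstraction over type $T$. From the code of an application we read off the codes of both parts. For two abstractions over $T$, name the bound variables alike. We read off $\varphi$ and $\psi$, and hence the codes of the bodies. Conversely, codes do not depend on bound names.

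In part 3 only an abstraction $\lambda y.\,t$ needs an argument. Let $y\neq x$ not be free in $u$, and write $\code{t}=\varphi+\psi x+\chi y$ with neither variable in $\varphi$. By induction $\code{t[u/x]}=\varphi+\psi\code{u}+\chi y$, and $y$ does not occur in $\psi\code{u}$. So both sides equal $\con{l}_T(\varphi+\psi\code{u})+\con{b}_T\chi$. The same computation works for several variables. \qed
\end{proof}

A \emph{circuit} is a directed acyclic graph of binary sums and ordered products whose inputs are letters, $0$ and $1$.

\begin{lemma}\label{lem:circuit}
From a telescope we can compute in polynomial time a circuit for the code of the proposition that it represents.
\end{lemma}
\begin{proof}
We store a code $\varphi_0+\sum_x\varphi_x\,x$ as a tuple of gates for the variable-free polynomials $\varphi_0$ and $\varphi_x$. Here $x$ ranges over all variables in the telescope, bound ones included. Forming an application or an abstraction adds polynomially many gates to a common circuit. So does substituting codes for variables, which is a vector-matrix product. No operation copies existing gates.

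We process the entries from left to right. Let $\sigma$ be the substitution that unfolds the definitions seen so far. For a low definition $x:=\lambda\vec y.\,s$ we store $\gamma_x=\code{\nf(s\sigma)}$, in which the parameters $\vec y$ are free. For a high definition $x:=u$, the term $u\sigma$ is $\beta\eta$-equal to a neutral term, and we store its code as $\gamma_x$. For a long term $s$ we compute $[s]=\code{\nf(s\sigma)}$ by recursion:
\begin{itemize}
\item If $s=\lambda y.\,s'$, we abstract $y$ from $[s']$.
\item If $s=x\,s_1\dots s_m$ and $x$ has a low definition, we substitute $[s_i]$ for $y_i$ in $\gamma_x$. The $y_i$ have base type, and substituting long terms for variables of base type in a long term gives a long term. So this is correct by Lemma~\ref{lem:code}.
\item If $s=h\,s_1\dots s_m$ for any other atom $h$, we start with $\gamma_h$ if $h$ is defined and with $h$ otherwise, and apply this to $[s_1],\dots,[s_m]$. This is correct because a neutral term applied to long terms is neutral.
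\end{itemize}
The last case also computes $\gamma_x$ for a high definition, since the head of its right-hand side is high.

We obtain the codes of all premises and of the final term. Going from right to left, we attach the premises and quantifiers by further applications and abstractions. There are polynomially many operations in all. The output gate is $\varphi_0+\sum_x\varphi_x\,x$ for the resulting tuple. \qed
\end{proof}

The degree of these circuits can be exponential. Nevertheless, small matrices suffice to tell their values apart. We include the short argument of Arvind \emph{et al.}

\begin{lemma}[\cite{AJMR}]\label{lem:sparse}
Let $\varphi$ be a nonzero noncommutative polynomial over a field with at most $m$ monomials, and let $d\geq\lfloor\log_2m\rfloor+1$. Then $\varphi$ remains nonzero when its letters are replaced by $d\times d$ matrices of distinct commuting indeterminates.
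\end{lemma}
\begin{proof}
Start with the monomials of maximal length $l$. While more than one remains, choose a position where they differ and keep those with the rarest letter there. Each step at least halves their number. We find a monomial $w$ and positions $i_1<\dots<i_j$, $j\leq\log_2m$, such that no other monomial of length $l$ agrees with $w$ at these positions.

Replace each letter $z$ by the $(j+1)\times(j+1)$ matrix with diagonal $\xi_0,\dots,\xi_j$, superdiagonal $\zeta_{z,1},\dots,\zeta_{z,j}$ and zeros elsewhere. In the upper right entry of the result, the coefficient of
\[
\xi_0^{i_1-1}\,\zeta_{w_{i_1},1}\,\xi_1^{i_2-i_1-1}\cdots\zeta_{w_{i_j},j}\,\xi_j^{l-i_j}
\]
(of $\xi_0^l$ if $j=0$) is the coefficient of $w$ in $\varphi$. Padded with zeros, these matrices are a specialization of the $d\times d$ matrices of indeterminates. \qed
\end{proof}

\section{Proof Checker}\label{sec:checker}

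The checker runs the algorithm of Lemma~\ref{lem:phase} and then tests the obligations. We give three tests. The deterministic ones use two published results:
\begin{itemize}
\item Given two untyped $\lambda$-terms with nonrecursive $\con{let}$, one can decide in polynomial time whether they become $\alpha$-equivalent when each $\con{let}$ is unfolded by substitution \cite{AD,CAS}.
\item Given two finite automata without $\varepsilon$-cycles, one can decide in NC, and hence in polylogarithmic space, whether every word has the same number of accepting paths in both \cite{Tzeng}.
\end{itemize}
Let $L$ be the largest number of leaves in a side of an obligation, and $L=1$ if the first phase rejects. Recall that $n$ is the input size, $r$ is the nesting depth of generalizations of order $2$, and $H$ is the time spent in the normalization procedure, which is $0$ for second-order inputs. Our main result is this:

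\begin{theorem}\label{thm:main}
Validity of $P$ for $p$ in a finite theory $\Theta$ can be decided
\begin{enumerate}
\item deterministically in space $(n+H)^{O(1)}$;
\item deterministically in time $(n+H)^{O(r+1)}$;
\item for any given $k\geq1$, in time $(n+H+k+\log L)^{O(1)}$ by a randomized algorithm that accepts every valid input and accepts an invalid input with probability at most $2^{-k}$.
\end{enumerate}
All three checkers are complete: if $\Theta,\Gamma\Vdash p$, they accept some $P$ with $\hyps(P)\subseteq\Gamma$. If $\Theta,\hyps(P)\Vdash p$ is false, the first two reject and the third rejects with probability at least $1-2^{-k}$.
\end{theorem}
\begin{proof}
The last two sentences follow from the rest by Theorem~\ref{thm:complete}. By Lemma~\ref{lem:phase} it suffices to test whether two of the computed telescopes represent the same proposition. For tests 1 and 3 we apply Lemma~\ref{lem:circuit} and obtain circuits with at most $s=(n+H)^{O(1)}$ gates for the two codes $\varphi$ and $\psi$. By Lemma~\ref{lem:code}, the obligation holds iff $\varphi=\psi$.

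\emph{Test 1.} Unfold each circuit into a tree and read it as an acyclic automaton, with an entry and an exit state for each node. A sum connects its children in parallel and a product connects them in series, by $\varepsilon$-edges. A letter is an edge with that label, $1$ is an $\varepsilon$-edge, and $0$ is no edge. The number of accepting paths of a word is its coefficient. States are addressed by paths in the circuit, which take $O(s)$ bits, and edges can be recognized from the addresses in polynomial time. We run the second cited algorithm on these automata of size $2^{O(s)}$ and recompute its input on demand. This takes space $s^{O(1)}$.

\emph{Test 2.} Read the definitions of a telescope as $\con{let}$ bindings. A variable with a definition $x:=\lambda y_1\dots y_m.\,u$ of order $2$ occurs only fully applied. Replace each $x\,t_1\dots t_m$ by a fresh copy of
\[
\con{let}\ y_1=t_1,\dots,y_m=t_m\ \con{in}\ u,
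\]
continue recursively in $u$ and the $t_i$, and finally delete the definitions of order $2$. No argument is duplicated. With $N$ as in the proof of Lemma~\ref{lem:phase}, each term contains at most $N$ calls, and chains have at most $r+1$ members. So the result has size $N^{O(r+1)}$.

Every remaining $\con{let}$ binds a variable of base type, or binds a high variable to an atom applied to arguments. Unfolding these bindings creates no redex and yields exactly the represented long proposition. In a long proposition, the types of the bound variables are determined, from the root down, by the types of the constants and free variables. We may thus treat these typed atoms as untyped free variables, erase the other types, and apply the first cited algorithm.

\emph{Test 3.} The number of monomials of a code is its value when all letters are $1$. Evaluate both circuits at this point with all intermediate values capped at $2^j$, for $j=1,2,\dots$, until both outputs are below the cap. Capping commutes with sums and products of natural numbers. So we stop with $j=O(1+\log L)$, and $\varphi-\psi$ has fewer than $2^{j+1}$ monomials. Put $d=j+1$.

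Choose the least $e\geq s+k$ of the form $2\cdot3^i$. The polynomial $X^e+X^{e/2}+1$ is irreducible over $\mathbb{F}_2$ \cite{vanLint}, which lets us compute in $\mathbb{F}_{2^e}$. Assign an independent, uniformly random $d\times d$ matrix over this field to each letter in the circuits. Evaluate both circuits and compare. This takes time polynomial in $s$, $k$ and $\log L$.

If $\varphi=\psi$, the values agree. Otherwise $\varphi-\psi$ is nonzero also modulo $2$, since codes have coefficients $0$ and $1$. By Lemma~\ref{lem:sparse}, some entry of the difference of the values is a nonzero polynomial in the random entries. Its degree is at most $2^s$. By the Schwartz--Zippel lemma \cite{Schwartz} it vanishes with probability at most $2^s/2^e\leq2^{-k}$. An invalid input that passes the first phase has a false obligation, and it is accepted only if the test errs on that obligation. \qed
\end{proof}

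We check a library entry by entry. One invalid entry suffices for rejection, so the error does not accumulate. With Theorem~\ref{thm:library} we obtain:

\begin{corollary}
The three bounds of Theorem~\ref{thm:main} hold for the validity of libraries, where $n$ and $H$ are totals and $r$ and $L$ are maxima over the entries. If $\Theta$ is tidy and some $p_i$ is not provable in $\Theta$ itself, the deterministic checkers reject, and the randomized one rejects with probability at least $1-2^{-k}$.
\end{corollary}

The following example shows what is saved. Take variables $X$ of type $\prp$ and $F_0,\dots,F_m$ of type $\prp\to\prp$, and let $A=F_m\,X$. Let $Q$ and $Q'$ be the obvious proofs of $(A\Imp A)\Imp X\Imp X$ and $A\Imp A$. Let $W(Q)$ result from $Q$ by generalizing over $F_i$ and instantiating it with $\lambda x.\,F_{i-1}(F_{i-1}\,x)$, for $i=m,\dots,1$. Then $\con{AppP}\ W(Q)\ W(Q')$ is a valid second-order proof of $X\Imp X$ with $O(m)$ symbols. One of its obligations contains the $2^m$-fold application of $F_0$ to $X$. A checker that builds normal forms takes exponential time, even if it shares all equal subterms. Since $\log L=O(m)$, test 3 takes polynomial time. If we also instantiate $F_0$ with $\lambda x.\,(x\Imp x)$, the normal form has more than $2^{2^m}$ leaves, and test 1 still runs in polynomial space.

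\section{Third-Order Proofs}

The term $H$ cannot be removed from Theorem~\ref{thm:main}(3) unless $\mathrm{PSPACE}=\mathrm{BPP}$. This remains true if a checker may accept invalid proofs of provable propositions. Let $\Theta_0$ be the theory with the standard signature and only the equality axioms.

\begin{theorem}\label{thm:lower}
From a closed quantified Boolean formula $\Phi$ we can compute in polynomial time a proof term $P$ without $\con{Hyp}$ and a proposition $p$ with these properties:
\begin{enumerate}
\item All terms in $P$ and $p$ are $\beta$-normal, and all arguments of $\con{Appt}$ have order at most~$3$.
\item The conclusions of all subproofs are defined and have $2^{O(n)}$ leaves.
\item If $\Phi$ is true, $P$ is valid for $p$ in $\Theta_0$. If $\Phi$ is false, $p$ is not provable in $\Theta_0$.
\end{enumerate}
Consequently $\mathrm{PSPACE}=\mathrm{BPP}$ if, on inputs with property 1, some algorithm runs in time $(n+\log L)^{O(1)}$, accepts valid proofs with probability at least $2/3$, and accepts unprovable propositions with probability at most $1/3$.
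\end{theorem}
\begin{proof}
Let $\mathbb{B}=\prp\to\prp\to\prp$ and
\[
\con{tt}=\lambda x\,y.\,x,\qquad\con{ff}=\lambda x\,y.\,y,\qquad
\con{nand}=\lambda a\,b\,x\,y.\ a\,(b\,y\,x)\,x .
\]
Let $g$ be a variable of type $\mathbb{B}\to\mathbb{B}\to\mathbb{B}$, which is the type of $\con{nand}$. Abbreviate $g\,s\,\con{tt}$ by $\neg s$, $\neg(g\,s\,t)$ by $s\wedge t$, and $g\,(\neg s)\,(\neg t)$ by $s\vee t$. Write $\Phi=\mathrm{Q}_1z_1\dots\mathrm{Q}_mz_m.\,\chi$ with quantifier-free $\chi$. For $0\leq i\leq m$ take a variable $F_i$ with $i$ arguments of type $\mathbb{B}$ and result type $\mathbb{B}$. Put
\begin{align*}
d_i&=\lambda z_1\dots z_i.\ (F_{i+1}\,z_1\dots z_i\,\con{tt})\circ(F_{i+1}\,z_1\dots z_i\,\con{ff})\qquad(i<m),\\
d_m&=\lambda z_1\dots z_m.\ \chi,
\end{align*}
where $\circ$ is $\wedge$ if $\mathrm{Q}_{i+1}$ is universal and $\vee$ otherwise. With free predicate variables $K_i$ and a free variable $G$ of type $\prp$, let
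\begin{align*}
C_i&=\All g\,F_{i+1}.\ K_i\,g\,d_i\Imp K_{i+1}\,g\,F_{i+1}\qquad(i<m),\\
C_m&=\All g.\ K_m\,g\,d_m\Imp G,\\
p&=(C_0\Imp\dots\Imp C_m\Imp K_0\,\con{nand}\,\con{tt}\Imp G).
\end{align*}

The proof $P$ assumes the premises of $p$ and derives $G$ as follows. Put $A_i=K_i\,g\,F_i$ for $i\leq m$ and $A_{m+1}=G$. Put $e_0=F_0$ and $e_{i+1}=\nf(e_i[d_i/F_i])$. For $0\leq i\leq m+1$ we construct a proof $P_i$ of
\[
(A_i\Imp A_{i+1})\Imp\dots\Imp(A_m\Imp A_{m+1})\Imp K_0\,g\,e_i\Imp G .
\]
The proof $P_0$ composes the assumed implications. To obtain $P_{i+1}$, generalize $P_i$ over $F_i$, instantiate with $d_i$, and discharge the first premise with the assumption $C_i$ applied to $g$ and, if $i<m$, to $F_{i+1}$. Finally generalize $P_{m+1}$ over $g$, instantiate with $\con{nand}$, and apply the result to the assumption $K_0\,\con{nand}\,\con{tt}$.

Property 1 is immediate. The term $e_i$ is an expansion of at most $m$ quantifiers in which $g$ is uninterpreted, so it has at most $2^mn^{O(1)}$ leaves. The long form of $e_{m+1}[\con{nand}/g]$ is $\con{tt}$ if $\Phi$ is true and $\con{ff}$ otherwise. This gives property 2. It also shows that the obligation of the last application holds if $\Phi$ is true. All other obligations hold by construction.

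Now let $\Phi$ be false, and take a two-valued model. For each value $\nu$ of $g$ define $v_m(\nu),\dots,v_0(\nu)$ in turn: $v_i(\nu)$ is the value of $d_i$ when $g$ is $\nu$ and, for $i<m$, $F_{i+1}$ is $v_{i+1}(\nu)$. Let $K_i$ hold of $\nu$ and $f$ iff $f\neq v_i(\nu)$, and let $G$ be false. For $i<m$, if the conclusion of $C_i$ fails, then $F_{i+1}$ has value $v_{i+1}(\nu)$, and so the premise fails too. The premise of $C_m$ always fails. Hence all $C_i$ hold. When $\nu$ is the value of $\con{nand}$, $v_0(\nu)$ is the value of $\con{ff}$, so $K_0\,\con{nand}\,\con{tt}$ holds. Thus $p$ is false under this valuation and is not provable.

By property 2, $\log L=O(n)$. An algorithm as in the statement would therefore decide the PSPACE-complete truth problem for quantified Boolean formulas in randomized polynomial time. \qed
\end{proof}

\section{Trust Assumptions}

Our theorems concern the algorithms described here and the logic of \cite{NR}. They make no claim about the code generated in that work. An implementation would have to trust the translation from Isabelle's data structures, as before, and also our proofs until they are formalized. Test 3 needs random bits that are independent of the proof being checked. Tests 1 and 2 need none and never err. On the other hand, for tidy theories the reuse of lemmas at other types no longer has to be trusted.

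\section{Future Work}

We have not shown that all second-order proofs can be checked in polynomial time, because $\log L$ can be exponential in $n$. By Lemmas~\ref{lem:phase}--\ref{lem:circuit}, a randomized polynomial-time identity test for general noncommutative circuits would remove this parameter. That problem goes back to Bogdanov and Wee \cite{BW} and is, as far as we know, open. We also do not know whether test 3 can be made deterministic.

On the practical side, the next steps are to verify the checker in Isabelle/HOL and to measure $r$, $L$ and $H$ on the Isabelle distribution. In HOL, type variables are often instantiated by function types, and we expect hard steps to matter more there than in FOL or ZF.

\begin{thebibliography}{99}

\bibitem{Abrahamsson}
Abrahamsson, O.: A verified proof checker for higher-order logic. J. Log. Algebraic Methods Program. \textbf{112} (2020)

\bibitem{AD}
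Accattoli, B., Dal Lago, U.: On the invariance of the unitary cost model for head reduction. In: RTA 2012. LIPIcs, vol.~15 (2012)

\bibitem{AJMR}
Arvind, V., Joglekar, P.S., Mukhopadhyay, P., Raja, S.: Randomized polynomial time identity testing for noncommutative circuits. In: STOC 2017. ACM (2017). Earlier version by Arvind, Mukhopadhyay and Raja: arXiv:1606.00596

\bibitem{BN}
Berghofer, S., Nipkow, T.: Proof terms for simply typed higher order logic. In: TPHOLs 2000. LNCS, vol.~1869. Springer (2000)

\bibitem{BW}
Bogdanov, A., Wee, H.: More on noncommutative polynomial identity testing. In: CCC 2005, pp. 92--99. IEEE (2005)

\bibitem{BLM}
Busatto, G., Lohrey, M., Maneth, S.: Efficient memory representation of XML document trees. Inf. Syst. \textbf{33} (2008)

\bibitem{Carneiro}
Carneiro, M.: Metamath Zero: Designing a theorem prover prover. In: CICM 2020. Springer (2020)

\bibitem{CAS}
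Condoluci, A., Accattoli, B., Sacerdoti Coen, C.: Sharing equality is linear. In: PPDP 2019. ACM (2019). arXiv:1907.06101

\bibitem{vanLint}
van Lint, J.H.: Introduction to Coding Theory, Sect.~1.1. Springer, 3rd edn. (1999)

\bibitem{Lohrey}
Lohrey, M.: Grammar-based tree compression. In: DLT 2015. Springer (2015)

\bibitem{Maziarz}
Maziarz, K., Ellis, T., Lawrence, A., Fitzgibbon, A., Peyton Jones, S.: Hashing modulo alpha-equivalence. In: PLDI 2021. ACM (2021)

\bibitem{Nguyen}
Nguy\~{\^{e}}n, L.T.D.: Simply typed convertibility is TOWER-complete even for safe lambda-terms. Log. Methods Comput. Sci. \textbf{20}(3) (2024)

\bibitem{NR}
Nipkow, T., Ro{\ss}kopf, S.: Isabelle's metalogic: Formalization and proof checker. In: CADE-28. LNCS, vol.~12699, pp. 93--110. Springer (2021). arXiv:2104.12224

\bibitem{Prunescu}
Prunescu, M.: Proof verification by polynomial fingerprinting. arXiv:2506.21114 (2025)

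\bibitem{RN}
Ro{\ss}kopf, S., Nipkow, T.: A formalization and proof checker for Isabelle's metalogic. J. Autom. Reason. \textbf{67}, article~1 (2023)

\bibitem{Schubert}
Schubert, A.: The complexity of $\beta$-reduction in low orders. In: TLCA 2001. LNCS, vol.~2044. Springer (2001)

\bibitem{Schwartz}
Schwartz, J.T.: Fast probabilistic algorithms for verification of polynomial identities. J. ACM \textbf{27}(4), 701--717 (1980)

\bibitem{Statman}
Statman, R.: The typed $\lambda$-calculus is not elementary recursive. Theor. Comput. Sci. \textbf{9}, 73--81 (1979)

\bibitem{Tzeng}
Tzeng, W.-G.: On path equivalence of nondeterministic finite automata. Inf. Process. Lett. \textbf{58}(1), 43--46 (1996)

\end{thebibliography}

\end{document}
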